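\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sC}{\mathsf{C}}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\nnz}{nnz}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\Var}{Var}

\title{Sparsity Limits of Nonlinear $\ell_1$ and Binary Embeddings\\ for Preserving Euclidean Distances}
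\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how sparse a data-independent embedding can be when Euclidean distances between well-spread vectors are recovered by an $\ell_1$ norm. The embedding may be nonlinear, and each output coordinate may choose adaptively which input entries to read. Its cost is the number of entries read, summed over the output coordinates; for a matrix, this is the number of nonzero entries. Consider $N$ well-spread points in the unit ball of $\R^n$, failure probability $\delta\le 1/8$, and error $\theta+\epsilon\|x-y\|_2$, with $\epsilon$ and $\theta$ below an absolute constant. Put $p_*=(\epsilon+\theta)^{-2}\log(N/\delta)$. When $N/\delta\ge\theta^{-6}$ and $n\ge p_*$, we prove that the optimal cost is $\Theta(p_*\min\{n,\theta^{-2}\})$. In the same range, the case $\epsilon=0$ also gives the optimal cost of approximating angular distances by Hamming distances. We apply the bound to the $\Sigma\Delta$ embedding of Zhang and Saab, which was stated to have additive error $O((m/p)^{-r+1/2})$ in $O(m)$ time, for $m$ bits, condensed dimension $p$ and quantizer order $r$. That statement needs a correction. In our parameter range, with a stable quantizer, the best error relative to the radius of the data that any matrix with $O(m)$ nonzero entries can give is of order $(m/p)^{-1/2}$, for every $r$. Replacing the $\ell_1$ decoder gains a further factor of $\epsilon$, and no more.
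\end{abstract}

\section{Introduction}\label{sec:intro}
A binary embedding replaces each point of a finite set $\cT\subseteq\R^n$ by a short string of bits from which pairwise distances can be estimated. Two properties make such an embedding cheap to use. The encoder should be sparse, so that each bit is computed from a few entries of the input. The decoder should be a Hamming distance or another $\ell_1$ distance, so that a query needs only additions. A sparse encoder cannot be expected to find a few large entries of a vector, and so one restricts attention to \emph{well-spread} data, for which $\|x\|_\infty=O(n^{-1/2}\|x\|_2)$.

This paper shows that the two properties conflict even on well-spread data, and measures the conflict up to absolute constants. We consider random maps $f$, drawn without knowledge of $\cT$, such that with probability at least $1-\delta$
\begin{equation}\label{eq:goal}
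\Bigl|\,\|f(x)-f(y)\|_1-d(x,y)\Bigr|\le\theta+\epsilon\,d(x,y)\qquad\text{for all }x,y\in\cT .
\end{equation}
Here $d$ is the Euclidean distance unless we say otherwise. Throughout, $|\cT|\le N$ with $N\ge2$, $0<\delta\le1/8$, and $L=\log(N/\delta)$.

\subsection{Related Work}
The classical binary embedding is $x\mapsto\sign(Ax)$ with $A$ Gaussian. After scaling, it satisfies \eqref{eq:goal} for the angular distance with $\epsilon=0$ and $O(\theta^{-2}L)$ bits. Lower bounds on the number of bits were proved by \citet{YCP}, building on \citet{JW}, and for Euclidean distances by \citet{DS}. These bounds do not say how many entries each bit must depend on. Encoders can be accelerated by structured matrices, as in \citet{DMS}, or by sparse ones, as in \citet{Xia}.

Sparse linear maps from $\ell_2$ to $\ell_1$ were constructed by \citet{AC} and \citet{Mat}. If all differences $z=x-y$ satisfy $\|z\|_\infty\le Kn^{-1/2}\|z\|_2$, then $O(\epsilon^{-2}L)$ rows with $O(K^2/\epsilon)$ Gaussian entries each suffice. \citet{Smola} discusses the bias that sparse rows introduce into one-bit estimators. The sparsity lower bounds closest to ours concern linear maps into $\ell_2$. \citet{NN} bound the column sparsity of every Johnson-Lindenstrauss matrix for arbitrary data, while \citet{FHL} and \citet{GP} treat particular random ensembles. We know of no earlier bound on the total sparsity of general nonlinear maps into $\ell_1$ that goes beyond counting the outputs, or the inputs that must be read.

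Our starting point is the work of \citet{ZS}. Following \citet{HS}, they compute $q_x=Q^{(r)}(Ax)\in\{\pm1\}^m$, where $Q^{(r)}$ is a $\Sigma\Delta$ quantizer of order $r$. They take $A$ to be a sparse Gaussian matrix and estimate $\|x-y\|_2$ by $\|\widetilde V(q_x-q_y)\|_1$, where $\widetilde V$ condenses each of $p\asymp\epsilon^{-2}L$ blocks of $\lambda=m/p$ bits into one number. For well-spread data they state an additive error $O(\lambda^{-r+1/2})$, with a matrix that has $O(p/\epsilon)$ nonzero entries. For large $\lambda$ this means $O(m)$ time per point. We ask what the best tradeoff of this kind is.

\subsection{Methods and Contributions}
The \emph{cost} of a map $f$ is the sum, over its output coordinates, of the number of input entries that the coordinate reads (Definition~\ref{def:cost}). Computation is free, and the number of outputs is unrestricted. Our first and principal contribution is the following theorem.

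\begin{theorem}[Main result]\label{thm:intro}
There is an absolute constant $c_0>0$ with the following property. Suppose that
\begin{equation}\label{eq:H}
0\le\epsilon\le c_0,\qquad 0<\theta\le c_0,\qquad N/\delta\ge\theta^{-6},\qquad n\ge p_*:=\frac{L}{(\epsilon+\theta)^2}.
\end{equation}
Consider all random maps, linear or not, that satisfy \eqref{eq:goal} with probability at least $1-\delta$ for each set $\cT$ of at most $N$ points of the unit ball with $\|x\|_\infty\le2n^{-1/2}\|x\|_2$. The smallest expected cost of such a map is
\[
\Theta\bigl(p_*\min\{n,\theta^{-2}\}\bigr).
\]
\end{theorem}

The two factors multiply. The proof shows that an embedding of near-minimal cost has $\Omega(p_*)$ outputs, \emph{each} of which reads $\Omega(\min\{n,\theta^{-2}\})$ entries. So it does not help to combine a few dense rows with many sparse ones, to apply nonlinear functions, or to read adaptively. The lower bound also holds for angular distances. For example, under \eqref{eq:H} with $\epsilon=0$ and $n\ge\theta^{-2}$, the sparsest embedding $\sign(Ax)$ with error $\theta$ has $\Theta(\theta^{-4}L)$ nonzero entries. Theorem~\ref{thm:lower} gives the full statement. It also covers data with well-spread differences, when $\theta$ is sufficiently small.

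Second, we determine how far the guarantee of \citet{ZS} can be pushed. Their proof applies a lemma about well-spread vectors to differences of such vectors, and Example~\ref{ex:counter} shows that the resulting statement is false. One might hope to restore it by choosing a better matrix. Theorem~\ref{thm:intro} rules this out for $r\ge2$. In the parameter range of Section~\ref{sec:complexity}, with the quantizer in its stable range, every matrix with $O(m)$ nonzero entries leaves an additive error of $\Omega(\lambda^{-1/2})$ times the radius of the data. A matrix with one nonzero entry per row attains this rate.

Third, we identify the part of this error that is due to the $\ell_1$ norm. For $r\ge2$ and $\lambda\ge1/\epsilon$, a median decoder applied to the same bits has additive error $O(\epsilon\lambda^{-1/2})$. An elementary argument shows that no algorithm with $O(m)$ running time does better when $n$ is large compared with $m$.

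The cost charges each output separately. It therefore does not bound the running time of algorithms that share work between outputs, such as those based on fast Fourier transforms. For these we prove only the weaker Proposition~\ref{prop:any}.

Our proof uses several known ideas. The combination of cut decompositions with Fourier analysis is familiar from nonembeddability results for $L_1$ \citep{KN}. Passing from small to large perturbations by subadditivity is an idea of \citet{KO}. Changes of measure with a second moment bound are a standard tool for sketching lower bounds, see for instance \citet{ANPW}. What we add is a comparison of dense and sparse perturbations that is quantitatively strict for cuts depending on few variables, and a dimension bound that counts only the remaining outputs.

\section{Preliminaries}
\subsection{Notation and definitions}
The letters $c,C$ denote positive absolute constants that may change between occurrences, and a subscript as in $C_r$ or $C_M$ indicates dependence on that parameter. We write $a\asymp b$ if $cb\le a\le Cb$. Logarithms are natural, $\nnz(A)$ is the number of nonzero entries of $A$, and all maps are measurable, jointly with their randomness.

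\begin{definition}[Well-spread vectors]
A vector $x\in\R^n$ is \emph{$K$-spread} if $\|x\|_\infty\le Kn^{-1/2}\|x\|_2$. We write $\cW$ for the set of $2$-spread vectors with $\|x\|_2\le1$.
\end{definition}

\begin{definition}[Locality and cost]\label{def:cost}
The \emph{locality} of $g:\R^n\to\R$ is the least $k$ for which $g(x)$ can be computed as follows. Read $k$ entries of $x$, choosing each index as a function of the values already read, and output a function of the $k$ values. For $f=(f_1,\dots,f_p)$, we let $\cost(f)$ be the sum of the localities of the $f_i$.
\end{definition}

For instance, $x\mapsto Ax$ has cost $\nnz(A)$, and applying any function to each entry of $Ax$ does not increase the cost.

\begin{definition}[Accuracy]
A random map $f$ is \emph{$(\epsilon,\theta)$-accurate on $\cT$} if \eqref{eq:goal} holds with probability at least $1-\delta$. For unit vectors we also allow $d$ to be the angular distance $\arccos\langle x,y\rangle$.
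\end{definition}

\subsection{Sampling matrices}
Our upper bounds use a variant of the sparse matrices of \citet{AC} and \citet{Mat}.

\begin{definition}[Sampling matrix]\label{def:sampling}
A \emph{$k$-sampling matrix} has independent rows distributed as $\sqrt{n/k}\sum_{l=1}^k\sigma_le_{j_l}^{\mathsf T}$. The indices $j_l$ are uniform in $\{1,\dots,n\}$, and all indices and coefficients are independent. The matrix is \emph{signed} if the $\sigma_l$ are uniform signs and \emph{Gaussian} if they are standard normal.
\end{definition}

Each row of such a matrix has at most $\min\{n,k\}$ nonzero entries.

\section{Sigma-Delta embeddings of well-spread data}\label{sec:sd}
We recall what we need from \citet{ZS}. Let $\lambda=r\widetilde\lambda-r+1$ for positive integers $r,\widetilde\lambda$, and let $m=\lambda p$. Let $v\in\R^\lambda$ be the row vector of coefficients of $(1+z+\dots+z^{\widetilde\lambda-1})^r$. The condensation operator and its normalization are
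\[
V=I_p\otimes v,\qquad \widetilde V=\frac{\sqrt{\pi/2}}{p\|v\|_2}\,V .
\]
Since $\|v\|_1=\widetilde\lambda^r$ and $\|v\|_\infty\le\widetilde\lambda^{r-1}$, we have $\|v\|_\infty/\|v\|_2\le r\lambda^{-1/2}$. The stable one-bit quantizers $Q^{(r)}:\R^m\to\{\pm1\}^m$ of \citet{Gun} take $O(m)$ operations for fixed $r$ and satisfy
\begin{equation}\label{eq:sd}
\|y\|_\infty\le\tfrac12\quad\Longrightarrow\quad \frac{\|V(Q^{(r)}(y)-y)\|_\infty}{\|v\|_2}\le C_r\lambda^{-r+1/2};
\end{equation}
see \citet[Proposition C.1 and the proof of Lemma C.2]{ZS}.

Theorem 4.2(i) of that paper asserts the error bound $C_r\lambda^{-r+1/2}+\epsilon\|x-y\|_2$ for well-spread points of norm at most $\kappa$, where $\kappa$ may be of order $(L+\log m)^{-1/2}$. However, two well-spread vectors can have a sparse difference.

\begin{example}\label{ex:counter}
The matrix $A$ in that theorem has at most $C_rp/(\epsilon n)$ nonzero entries per column in expectation, whatever the value of $\lambda$. Fix $r,\epsilon,p$, and take $n$ so large that $a=\lfloor\epsilon n/(4C_rp)\rfloor\ge1$. Let $x=\kappa n^{-1/2}(1,\dots,1)$, and obtain $y$ by changing the signs of $a$ entries. Both points are $1$-spread. With probability at least $3/4$ the corresponding columns of $A$ vanish, and then $q_x=q_y$. The asserted bound would give $2(1-\epsilon)\kappa\sqrt{a/n}\le C_r\lambda^{-r+1/2}$. This fails as $\lambda\to\infty$, because $\kappa$ need only decay like $(\log\lambda)^{-1/2}$.
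\end{example}

The example does not concern part (ii) of their theorem, which first applies a Walsh-Hadamard transform.

\section{Main Results}\label{sec:main}
We begin with the lower bound, which is proved in Appendices~\ref{app:pairs}--\ref{app:lower}.

\begin{theorem}[Lower bound]\label{thm:lower}
There are absolute constants $c_0,c,K_0>0$ such that the following holds under \eqref{eq:H}. Let $d$ be the Euclidean or the angular distance, and let $f$ be a random map on $\R^n$ with any finite number of real outputs.
\begin{itemize}
\item[(i)] If $f$ is $(\epsilon,\theta)$-accurate on every set of at most $N$ unit vectors in $\cW$, then
\[
\E\cost(f)\ge c\,p_*\min\{n,\theta^{-2}\}.
\]
\item[(ii)] Let $K\ge K_0$, $n\ge K^2L$ and $\theta\le\epsilon^{3/2}/K$. If $f$ is $(\epsilon,\theta)$-accurate on every set of at most $N$ unit vectors in $\cW$ whose pairwise differences are $K$-spread, then
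\[
\E\cost(f)\ge c\,\epsilon^{-2}L\min\{n,K^2/\epsilon\}.
\]
\end{itemize}
\end{theorem}

The proof places the data on a flat torus and compares two random perturbations of equal variance. One moves every coordinate a little, and the other moves a few coordinates a lot. Every cut of the torus is at least as sensitive to the first as to the second, so errors made by different outputs cannot cancel. For outputs of small locality there is a definite gap. Since the two perturbations produce almost the same distance, these outputs account for only a small part of the distance between independent points. We then attach a bounded number of directions to each remaining output, and slightly correlate two independent points along those directions. This decreases the $\ell_1$ distance noticeably. Unless there are $\Omega(p_*)$ directions, such a decrease already has probability much larger than $\delta/N$ for independent points.

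Sampling matrices match the lower bounds. The next theorem is proved in Appendix~\ref{app:upper}. Its part (a) and Theorem~\ref{thm:lower}(i) give Theorem~\ref{thm:intro}.

\begin{theorem}[Upper bounds]\label{thm:upper}
Let $0\le\epsilon\le1/2$ and $0<\theta\le1/2$. All sets below have at most $N$ points.
\begin{itemize}
\item[(a)] Some random matrix of cost at most $Cp_*\min\{n,\theta^{-2}\}$ is $(\epsilon,\theta)$-accurate on every $\cT\subseteq\cW$.
\item[(b)] Some map $\frac{\pi}{2m}\sign(Ax)$, where $A$ has $m$ rows and $\nnz(A)\le C\theta^{-2}L\min\{n,\theta^{-2}\}$, is $(0,\theta)$-accurate for the angular distance on every set of unit vectors in $\cW$.
\item[(c)] For $\epsilon>0$ and $K\ge1$, some random matrix of cost at most $C\epsilon^{-2}L\min\{n,K^2/\epsilon\}$ is $(\epsilon,0)$-accurate on every set with $K$-spread differences.
\end{itemize}
\end{theorem}

Part (c) is essentially due to \citet{AC} and \citet{Mat}; we include a short proof. We now turn to quantized embeddings.

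\begin{corollary}\label{cor:sd}
Assume \eqref{eq:H} and let $\kappa>0$. Let $A\in\R^{m\times n}$ and $U\in\R^{p\times m}$ be random matrices, where $U$ has at most one nonzero entry per column. Let $x\mapsto q_x\in\R^m$ be any random map. Suppose that for each $\cT\subseteq\kappa\cW$ with $|\cT|\le N$, with probability at least $1-\delta$, all $x,y\in\cT$ satisfy
\[
\|U(q_x-Ax)\|_1\le\frac{\kappa\theta}{3},\qquad
\Bigl|\,\|U(q_x-q_y)\|_1-\|x-y\|_2\Bigr|\le\frac{\kappa\theta}{3}+\epsilon\|x-y\|_2 .
\]
Then $\E\nnz(A)\ge c\,p_*\min\{n,\theta^{-2}\}$.
\end{corollary}
\begin{proof}
By the triangle inequality and homogeneity, $UA$ is $(\epsilon,\theta)$-accurate on every subset of $\cW$ with at most $N$ points. Also $\nnz(UA)\le\nnz(A)$. Apply Theorem~\ref{thm:lower}(i).
\end{proof}

For $U=\widetilde V$, the first hypothesis is the usual bound on the quantization error, supplied by \eqref{eq:sd}. If the quantizer is restarted on each block, this hypothesis can be dropped, since Theorem~\ref{thm:lower} then applies directly to $x\mapsto\kappa^{-1}\widetilde Vq_{\kappa x}$.

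The next theorem is a corrected guarantee for $\Sigma\Delta$ embeddings of well-spread data. It also treats a second decoder, of the standard median-of-means type. Fix $G=\lceil8L\rceil$ disjoint groups of $\lfloor p/G\rfloor$ indices. For $Y\in\R^p$, let $\med(Y)$ be the median over the groups of the root mean square of the entries of $Y$ in the group.

\begin{theorem}[$\Sigma\Delta$ embeddings]\label{thm:sd}
Let $0<\epsilon\le1$, $p\ge C\epsilon^{-2}L$, and let $r,\lambda,m,v$ be as in Section~\ref{sec:sd}. Let $A\in\R^{m\times n}$ be a signed $k$-sampling matrix and put $q_x=Q^{(r)}(Ax)$. Suppose that $\cT\subseteq\kappa\cW$, $|\cT|\le N$ and
\[
\kappa^{-2}\ge\min\{16k,\ 32\log(4mN/\delta)\}.
\]
Then with probability at least $1-\delta$, for all $x,y\in\cT$,
\begin{align}
\Bigl|\,\|\widetilde V(q_x-q_y)\|_1-\|x-y\|_2\Bigr|&\le C_r\Bigl(\lambda^{-r+1/2}+\frac{\kappa}{\sqrt{\lambda k}}\Bigr)+\epsilon\|x-y\|_2,\label{eq:sd1}\\
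\Bigl|\frac{\med(V(q_x-q_y))}{\|v\|_2}-\|x-y\|_2\Bigr|&\le C_r\Bigl(\lambda^{-r+1/2}+\frac{\epsilon\kappa}{\sqrt{\lambda k}}\Bigr)+\epsilon\|x-y\|_2.\label{eq:sd2}
\end{align}
\end{theorem}

Finally, we record the elementary bound that holds for every decoder. Its proof is in Appendix~\ref{app:any}.

\begin{proposition}\label{prop:any}
Let $n\ge8$, $0\le\epsilon\le1/2$ and $0<\theta\le1/9$. Suppose that a random encoder reads at most $T$ entries of each point, possibly adaptively. Suppose that for each $\cT\subseteq\cW$ with $|\cT|\le N$, with probability at least $1-\delta$, a decoder that knows the random seed recovers $\|x-y\|_2$ from the two codes to within $\theta+\epsilon\|x-y\|_2$ for all $x,y\in\cT$. Then $T\ge c\min\{n,\theta^{-2}L\}$.
\end{proposition}

\section{Computational Complexity}\label{sec:complexity}
We now specialize to the budget of $O(m)$ operations per point considered by \citet{ZS}. Fix $r$ and $0<\epsilon\le c_0$. Let $p$ be a sufficiently large constant multiple of $\epsilon^{-2}L$, and assume
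\begin{equation}\label{eq:range}
\lambda\ge\epsilon^{-2},\qquad N/\delta\ge C\lambda^3,\qquad n\ge Cm .
\end{equation}
In this section constants may depend on $r$ and on the constant in $O(m)$. We measure additive errors relative to the radius $\kappa$ of the data.

\textbf{The $\ell_1$ decoder.} Take $\theta=c_1\lambda^{-1/2}$ with a small constant $c_1$. Then \eqref{eq:range} implies \eqref{eq:H}, and $p_*\theta^{-2}\asymp m/c_1^2$. By Corollary~\ref{cor:sd}, a matrix with $O(m)$ nonzero entries cannot make both the quantization error and the total additive error $o(\lambda^{-1/2})$. In particular, making the quantization error negligible by raising $r$ cannot improve on this rate. Conversely, \eqref{eq:sd1} with $k=1$ and $\kappa=1/4$ attains $O(\lambda^{-1/2})$, already for $r=1$. To reach $\theta=\lambda^{-r+1/2}$ one needs $\Omega(m\lambda^{2r-2})$ nonzero entries, provided that $N/\delta\ge\theta^{-6}$ and $n\ge\theta^{-2}$.

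\textbf{Other decoders.} Take $k=1$, $\kappa=1/4$ and $r\ge2$ in \eqref{eq:sd2}. The additive error is $O(\epsilon\lambda^{-1/2})=O(\sqrt{L/m})$, and Proposition~\ref{prop:any} shows that this is optimal. Table~\ref{tab} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{Additive error for well-spread data at relative error $\epsilon$, under \eqref{eq:range}. In the first row the quantization error is required to be of at most the same order as the additive error.}
\label{tab}
\medskip
\begin{tabular}{|l|l||c|}
\hline
Encoder & Decoder & Optimal additive error\\
\hline
$Q^{(r)}(Ax)$ with any $A$ such that $\nnz(A)=O(m)$ & $\|\widetilde V(\cdot)\|_1$ & $\Theta(\lambda^{-1/2})$\\
\hline
Any map of cost $O(m)$ & $\ell_1$ distance & $\Theta(\lambda^{-1/2})$\\
\hline
Any algorithm with $O(m)$ running time & Arbitrary & $\Theta(\epsilon\lambda^{-1/2})$\\
\hline
\end{tabular}
\end{table}

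\textbf{Well-spread differences.} One can exclude Example~\ref{ex:counter} by assuming that all differences are $K$-spread for a constant $K\ge K_0$. Under its hypotheses, Theorem~\ref{thm:lower}(ii) shows that the $O(p/\epsilon)$ nonzero entries used by \citet{ZS} are then optimal, even among nonlinear maps. We have not determined the optimal cost for such data when $\theta$ is much larger than $\epsilon^{3/2}/K$.

\appendix

\section{Test pairs and their properties}\label{app:pairs}
Let $\nu=\lfloor n/2\rfloor\ge n/3$ and $\mathbb T=\R/2\pi\mathbb Z$. For $t\in\mathbb T^\nu$ put
\[
w(t)=\nu^{-1/2}(\cos t_1,\sin t_1,\dots,\cos t_\nu,\sin t_\nu),
\]
with a zero appended if $n$ is odd. This is a unit vector in $\cW$.

Let $\zeta$ be the sum of two independent uniform variables on $[-\frac12,\frac12]$. Then $|\zeta|\le1$ and $\E\zeta^2=1/6$. Its characteristic function $\phi(u)=(\sin(u/2)/(u/2))^2$ is nonnegative and satisfies $1-\phi(u)\asymp\min\{u^2,1\}$. For an integer $J\ge2$, let $\widetilde\zeta$ equal $J\zeta$ with probability $J^{-2}$ and $0$ otherwise. It has the same variance as $\zeta$, and its characteristic function is
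\[
\widetilde\phi(u)=1-J^{-2}(1-\phi(Ju))\in[3/4,1].
\]
For $u\in\R^\nu$ set $\Phi(u)=\prod_j\phi(u_j)$ and $\widetilde\Phi(u)=\prod_j\widetilde\phi(u_j)$. The inequalities $1-\sum_ja_j\le\prod_j(1-a_j)\le\exp(-\sum_ja_j)$, valid for $a_j\in[0,1]$, give
\begin{equation}\label{eq:Phi}
1-\Phi(u)\asymp\min\{\|u\|_2^2,1\}.
\end{equation}

A \emph{test pair} is $(t,t')=(t,t+\xi)$, where $t$ is uniform on $\mathbb T^\nu$ and $\xi$ is independent of $t$ with i.i.d.\ coordinates. We use the following laws.
\begin{itemize}
\item $\sD_\sigma$ (dense): $\xi_j$ is distributed as $\sigma\zeta$.
\item $\sS_\sigma$ (sparse): $\xi_j$ is distributed as $\sigma\widetilde\zeta$.
\item $\sC$ (correlated): $\xi_j$ has density $(1+\frac12\cos u)/(2\pi)$ on $[-\pi,\pi]$.
\item $\sU=\sD_{2\pi}$: here $t$ and $t'$ are independent, because $2\pi\zeta$ is uniform modulo $2\pi$.
\end{itemize}
Under each law both $t$ and $t'$ are uniform. We write $z=w(t)-w(t')$ and $d=d(w(t),w(t'))$. Note that
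\begin{equation}\label{eq:z}
\|z\|_2^2=\frac1\nu\sum_{j=1}^\nu X_j,\qquad X_j=2-2\cos\xi_j\le\min\{4,\xi_j^2\}.
\end{equation}

The first lemma compares the dense and sparse laws frequency by frequency.

\begin{lemma}\label{lem:gap}
We have $\widetilde\Phi\ge\Phi$ on $\R^\nu$. If $M\ge1$, $k\ge J^2$, $1/M\le\|u\|_2\le M$, and $u$ has at most $k$ nonzero entries, then
\[
\widetilde\Phi(u)-\Phi(u)\ge c_MJ^2/k .
\]
\end{lemma}
\begin{proof}
For real $y$ we have $\widetilde\phi(y)-\phi(y)=\E\,\Gamma(y\zeta)$, where
\[
\Gamma(y)=(1-\cos y)-J^{-2}(1-\cos Jy)=(1-\cos y)\,\Gamma_0(y)
\]
and
\[
\Gamma_0(y)=1-\frac{\sin^2(Jy/2)}{J^2\sin^2(y/2)}=\frac1{J^2}\sum_{a,a'=1}^J\bigl(1-\cos((a-a')y)\bigr)\ge0 .
\]
Thus $\widetilde\phi\ge\phi\ge0$, which proves the first assertion.

If $|y|\le\pi/J$, the second formula for $\Gamma_0$ gives $\Gamma_0(y)\ge cJ^2y^2$. If $\pi/J\le|y|\le1$, then $J|\sin(y/2)|\ge0.47\pi>\sqrt2$, so $\Gamma_0(y)\ge1/2$. Hence $\Gamma(y)\ge c\min\{J^2y^4,y^2\}$ for $|y|\le1$. Restricting the expectation to the event $1/(2M)\le|\zeta|\le1/M$, we get
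\[
\widetilde\phi(y)-\phi(y)\ge c_M\,y^2\min\{J^2y^2,1\}\qquad(|y|\le M).
\]
The entries of $u$ with $u_j^2\ge\|u\|_2^2/(2k)$ carry at least half of $\|u\|_2^2$. Since $J^2/k\le1$, it follows that
\[
\Delta:=\sum_j\bigl(\widetilde\phi(u_j)-\phi(u_j)\bigr)\ge c_MJ^2/k .
\]
Next, $0\le\phi/\widetilde\phi\le\exp(-(\widetilde\phi-\phi))$ because $\widetilde\phi\le1$. Therefore $\widetilde\Phi(u)-\Phi(u)\ge\widetilde\Phi(u)(1-e^{-\Delta})$. Finally, $1-\widetilde\phi(y)\le\min\{1/4,y^2/12\}$ implies $\widetilde\Phi(u)\ge e^{-M^2/6}$.
\end{proof}

The next lemma collects the facts about $d$ that we use. Put $d_0=\sqrt2$ for the Euclidean distance and $d_0=\pi/2$ for the angular distance. We need the inequality
\begin{equation}\label{eq:sqrt}
\E\sqrt Y\ge\mu-\frac{\Var Y}{2\mu^3}\qquad(Y\ge0,\ \mu=\sqrt{\E Y}>0),
\end{equation}
which follows from $\sqrt y\ge1+\frac12(y-1)-\frac12(y-1)^2$ for $y\ge0$.

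\begin{lemma}\label{lem:geometry}
For either choice of $d$ the following hold.
\begin{itemize}
\item[(a)] $\E_{\sD_\sigma}d\le\sigma$ and $\E_{\sS_\sigma}d\le\sigma$ for all $\sigma>0$.
\item[(b)] If $0<sJ\le1/2$, then $\E_{\sD_s}d-\E_{\sS_s}d\le2sJ^2(s^2+1/\nu)$.
\item[(c)] If $\nu$ exceeds an absolute constant, then $\frac{15}{16}\E_{\sU}d-\E_{\sC}d\ge1/10$.
\item[(d)] $\E_{\sU}|d-d_0|\le2/\sqrt\nu$, and $\PP_{\sU}(|d-d_0|>2y)\le2e^{-\nu y^2/2}$ for $y>0$.
\end{itemize}
\end{lemma}
\begin{proof}
The angular distance is $2\arcsin(\|z\|_2/2)$. So in both cases
\[
\|z\|_2\le d\le\min\bigl\{\tfrac\pi2\|z\|_2,\ \|z\|_2+\|z\|_2^3\bigr\}.
\]
Under $\sD_\sigma$ and $\sS_\sigma$, \eqref{eq:z} gives $\E\|z\|_2^2\le\sigma^2/6$. This proves (a).

Under $\sD_s$ we have $\|z\|_2\le s$, so $\E_{\sD_s}d\le s/\sqrt6+s^3$. Under $\sS_s$ we have $|\xi_j|\le sJ$, and hence
\[
\mu^2:=\E X_j\ge\E\xi_j^2-\tfrac1{12}\E\xi_j^4\ge\frac{s^2}6(1-s^2J^2)\ge\frac{s^2}8,
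\qquad \Var\|z\|_2^2\le\frac{s^2J^2\mu^2}{\nu}.
\]
By \eqref{eq:sqrt}, $\E_{\sS_s}d\ge(s/\sqrt6)(1-s^2J^2)-\sqrt2\,sJ^2/\nu$. This proves (b).

As $\nu\to\infty$, $\|z\|_2^2$ tends in probability to $2$ under $\sU$ and to $3/2$ under $\sC$. The expression in (c) therefore tends to $\frac{15}{16}\sqrt2-\sqrt{3/2}>0.101$ or to $\frac{15\pi}{32}-\arccos\frac14>0.15$.

Under $\sU$, $Z=\langle w(t),w(t')\rangle$ is an average of $\nu$ independent centered variables in $[-1,1]$, and $|d-d_0|\le2|Z|$. Part (d) follows from $\E Z^2\le1/\nu$ and Hoeffding's inequality.
\end{proof}

\begin{lemma}\label{lem:spread}
There is an absolute constant $C_1\ge1$ such that the following holds. Suppose that $K\ge C_1J$, $n\ge K^2L$ and $0<sJ\le1/2$. Under each of the laws $\sC$, $\sS_s$ and $\sD_\sigma$ with $\sigma>0$, the vector $z$ is $K$-spread with probability at least $1-(\delta/N)^2$.
\end{lemma}
\begin{proof}
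In each case $0\le X_j\le B$ and $\E X_j\ge cB/J^2$, where $B$ is $4$, $s^2J^2$ and $\min\{4,\sigma^2\}$, respectively. We always have $n\|z\|_\infty^2\le nB/\nu\le3B$. By the Chernoff bound, $\|z\|_2^2\ge cB/(2J^2)$ except with probability $\exp(-c\nu/(8J^2))$. Since $\nu/J^2\ge C_1^2L/3$, the claim follows for large $C_1$.
\end{proof}

\section{Cuts and outputs of small locality}\label{app:cuts}
In this appendix we assume \eqref{eq:H} with $c_0$ sufficiently small. In particular $L$ and $\nu$ are large. Put $R=N/\delta$. Fix $M\ge1$, integers $J\ge2$ and $k\ge J^2$, and a scale $s=2\pi/\ell$ with $\ell\in\mathbb N$ and $sJ\le1/2$. The \emph{six laws} are
\[
\sU,\quad\sC,\quad\sD_s,\quad\sD_{Ms},\quad\sD_{s/M},\quad\sS_s .
\]
Let $F:\R^n\to\R^p$ be a bounded deterministic map, and write $D=\|F(w(t))-F(w(t'))\|_1$. We call $F$ \emph{faithful} if under each of the six laws
\begin{equation}\label{eq:faithful}
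\PP(|D-d|>\theta+\epsilon d)\le432/R,\qquad \E|D-d|\le2\theta+\epsilon\,\E d .
\end{equation}

For an output $i$ and a level $a\in\R$, let $\chi_{i,a}$ be the indicator of the cut $\{t:F_i(w(t))>a\}$. Then
\begin{equation}\label{eq:cuts}
|F_i(w(t))-F_i(w(t'))|=\int_\R(\chi_{i,a}(t)-\chi_{i,a}(t'))^2\,da .
\end{equation}
For $\alpha\in\mathbb Z^\nu\setminus\{0\}$ define
\[
\omega_i(\alpha)=2\int_\R|\widehat\chi_{i,a}(\alpha)|^2\,da\ge0,
\]
where Fourier coefficients are taken with respect to the uniform probability measure. By Parseval's identity and Tonelli's theorem, every test pair satisfies
\begin{equation}\label{eq:spectral}
\E|F_i(w(t))-F_i(w(t'))|=\sum_{\alpha\ne0}\omega_i(\alpha)\bigl(1-\E\cos\langle\alpha,\xi\rangle\bigr).
\end{equation}

Let $I$ be the set of outputs of locality at most $k$. Write $\omega=\sum_i\omega_i$ and $\omega_I=\sum_{i\in I}\omega_i$, and let $D_I$ be the contribution of $I$ to $D$. Put
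\[
W=\sum_{\alpha\ne0}\omega(\alpha)=\E_\sU D,\qquad W_I=\sum_{\alpha\ne0}\omega_I(\alpha)=\E_\sU D_I .
\]
For $i\in I$, split $\chi_{i,a}$ according to the sequence of indices that is read. This writes it as a finite sum of functions, each depending on at most $k$ of the angles $t_j$. Consequently
\begin{equation}\label{eq:support}
\omega_I(\alpha)=0\quad\text{whenever $\alpha$ has more than $k$ nonzero entries.}
\end{equation}

\begin{lemma}[Weight of the outputs of small locality]\label{lem:light}
If $F$ is faithful, then
\[
W_I\le\frac CM+C_M\Bigl(ks^2+\frac k\nu+\frac k{J^2}\Bigl(\epsilon+\frac\theta s\Bigr)\Bigr).
\]
\end{lemma}
\begin{proof}
Let $\xi$ be the perturbation in $\sD_s$, and consider the points $t,t+\xi,\dots,t+\ell\xi$. Consecutive points have law $\sD_s$, and the two endpoints have law $\sU$. By the triangle inequality,
\begin{equation}\label{eq:path}
W_I\le\frac{2\pi}s\,\E_{\sD_s}D_I .
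\end{equation}

Let $\mathcal A=\{\alpha:1/M\le s\|\alpha\|_2\le M\}$ and $\omega_I(\mathcal A)=\sum_{\alpha\in\mathcal A}\omega_I(\alpha)$. For every $y\ge0$,
\[
\min\{y^2,1\}\le M^{-2}\min\{M^2y^2,1\}+\min\{y^2/M^2,1\}+\mathbf 1_{[1/M,M]}(y).
\]
Take $y=s\|\alpha\|_2$ and sum against $\omega_I$. By \eqref{eq:Phi} and \eqref{eq:spectral},
\begin{equation}\label{eq:scales}
\E_{\sD_s}D_I\le C\Bigl(M^{-2}\E_{\sD_{Ms}}D+\E_{\sD_{s/M}}D+\omega_I(\mathcal A)\Bigr)
\le C\Bigl(\frac sM+\theta+\omega_I(\mathcal A)\Bigr).
\end{equation}
The last step uses $\E_{\sD_\sigma}D\le2\sigma+2\theta$ for $\sigma\in\{Ms,s/M\}$, which follows from \eqref{eq:faithful} and Lemma~\ref{lem:geometry}(a).

It remains to bound $\omega_I(\mathcal A)$. By \eqref{eq:spectral},
\[
\E_{\sD_s}D-\E_{\sS_s}D=\sum_{\alpha\ne0}\omega(\alpha)\bigl(\widetilde\Phi(s\alpha)-\Phi(s\alpha)\bigr).
\]
Lemma~\ref{lem:gap} shows that every term is nonnegative. Together with \eqref{eq:support}, it also shows that the sum is at least $c_M(J^2/k)\,\omega_I(\mathcal A)$. On the other hand, by \eqref{eq:faithful} and Lemma~\ref{lem:geometry}(a,b), the left side is at most $2sJ^2(s^2+1/\nu)+2\epsilon s+4\theta$. Hence
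\[
\frac{\omega_I(\mathcal A)}s\le C_M\Bigl(ks^2+\frac k\nu+\frac k{J^2}\Bigl(\epsilon+\frac\theta s\Bigr)\Bigr).
\]
Combine this with \eqref{eq:path} and \eqref{eq:scales}. The extra term $C\theta/s$ is absorbed because $k\ge J^2$.
\end{proof}

\begin{lemma}[Number of outputs of large locality]\label{lem:heavy}
If $F$ is faithful and $W_I\le1/12$, then at least $cp_*$ outputs lie outside $I$.
\end{lemma}
\begin{proof}
Let $h$ be the number of outputs outside $I$, and put $\eta=\epsilon+\theta$. By \eqref{eq:H} we have $\nu\ge L/(3\eta^2)$, and we may assume $L\ge12$. Since $d\le\pi$, \eqref{eq:faithful} and Lemma~\ref{lem:geometry}(d) give
\begin{equation}\label{eq:W}
W\le d_0+2/\sqrt\nu+4\eta\le d_0+5\eta\le2 .
\end{equation}

\emph{Step 1: the lowest frequencies have constant weight.}
Let $W_1=\sum_{\|\alpha\|_2=1}\omega(\alpha)$. Under $\sC$, the multiplier $\E\cos\langle\alpha,\xi\rangle$ equals $1/4$ when $\|\alpha\|_2=1$, and lies in $[0,1/16]$ for all other $\alpha\ne0$. So \eqref{eq:spectral} gives $\E_\sC D\ge\frac{15}{16}W-\frac3{16}W_1$. By \eqref{eq:faithful} and Lemma~\ref{lem:geometry}(c),
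\[
\tfrac3{16}W_1\ge\tfrac1{10}-8\eta\ge\tfrac1{16}.
\]
Thus $W_1\ge1/3$, and the outputs outside $I$ contribute at least $1/4$ to $W_1$.

For a bounded real function $\chi$ on $\mathbb T^\nu$ define
\[
b(\chi)=\E\bigl[\chi(t)\,(\cos t_1,\sin t_1,\dots,\cos t_\nu,\sin t_\nu)\bigr]\in\R^{2\nu}.
\]
Then $\sum_{\|\alpha\|_2=1}|\widehat\chi(\alpha)|^2=2\|b(\chi)\|_2^2$. Writing $b_{i,a}=b(\chi_{i,a})$, we have shown that
\begin{equation}\label{eq:level1}
\sum_{i\notin I}\int\|b_{i,a}\|_2^2\,da\ge\frac1{16}.
\end{equation}

\emph{Step 2: a subspace of dimension $O(h)$ captures a constant part of this weight.}
Let $\chi$ be the indicator of a set of measure $\rho$, and let $u\in\R^{2\nu}$ be a unit vector. Then $\langle u,b(\chi)\rangle=\E\chi Y$, where $Y=\sum_jr_j\cos(t_j-\varphi_j)$ for some phases $\varphi_j$ and amplitudes with $\sum_jr_j^2=1$. We have $\E Y^4\le3(\E Y^2)^2=3/4$. H\"older's inequality and the identity $b(1-\chi)=-b(\chi)$ give
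\begin{equation}\label{eq:holder}
\|b(\chi)\|_2^2\le\min\{\rho,1-\rho\}^{3/2}.
\end{equation}

Let $\rho_{i,a}=\E\chi_{i,a}$, so that $W=\sum_i\int2\rho_{i,a}(1-\rho_{i,a})\,da$. Divide $[0,1]$ into $2^{12}$ equal intervals. For each $i\notin I$ and each interval that contains some $\rho_{i,a}$, select one such level $a$. Let $H$ be the span of the selected vectors $b_{i,a}$, and let $\Pi$ be the orthogonal projection onto $H$. Then $\dim H\le2^{12}h$.

For fixed $i$ the cuts are nested. So for $i\notin I$, each $\chi_{i,a}$ differs from a selected indicator by plus or minus the indicator of a set of measure at most $2^{-12}$. Apply \eqref{eq:holder} to that set and to $\chi_{i,a}$ itself. This gives
\[
\|b_{i,a}-\Pi b_{i,a}\|_2^2\le\min\{\rho_{i,a},1-\rho_{i,a},2^{-12}\}^{3/2}\le\frac{2\rho_{i,a}(1-\rho_{i,a})}{64}.
\]
After integration and summation, the right side is at most $W/64\le1/32$. By \eqref{eq:level1},
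\begin{equation}\label{eq:captured}
\sum_i\int\|\Pi b_{i,a}\|_2^2\,da\ge\frac1{32}.
\end{equation}

\emph{Step 3: correlation along $H$ decreases the $\ell_1$ distance.}
For $0\le\tau\le1/2$, let $\PP_\tau$ be the law of a jointly Gaussian pair $(g,g')$, where $g$ and $g'$ are standard Gaussian in $\R^{2\nu}$ and $\E\,g(g')^{\mathsf T}=\tau\Pi$. Let $t_j$ be the polar angle of $(g_{2j-1},g_{2j})$, and define $t'$ from $g'$ in the same way. Under $\PP_0$ the pair $(t,t')$ has law $\sU$.

Regard an indicator $\chi(t)$ of mean $\rho$ as a function of $g$. The polar radii are independent of the angles and have mean $\sqrt{\pi/2}$, so $\E[\chi(t)g]=\sqrt{\pi/2}\,b(\chi)$. Expand $\chi$ in orthonormal Hermite polynomials, using a basis adapted to $H\oplus H^\perp$. Then $\E_\tau\chi(t)\chi(t')$ is the sum of the squared coefficients of the polynomials that involve only variables in $H$, each multiplied by $\tau$ to the power of its degree. Keeping degrees zero and one, we obtain
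\[
\E_\tau\chi(t)\chi(t')\ge\rho^2+\frac{\pi\tau}2\|\Pi b(\chi)\|_2^2 .
\]
Equivalently, $\E_\tau(\chi(t)-\chi(t'))^2\le2\rho(1-\rho)-\pi\tau\|\Pi b(\chi)\|_2^2$. This holds for the cuts of every output, including those in $I$. Take $\tau=200\eta$. By \eqref{eq:cuts}, \eqref{eq:W} and \eqref{eq:captured},
\begin{equation}\label{eq:drop}
\E_\tau D\le W-\frac{\pi\tau}{32}\le d_0-14\eta .
\end{equation}

\emph{Step 4: change of measure.}
Let $\mathcal B=\{D<d_0-10\eta\}$. Since $D\ge0$ and $d_0\le2$, we have $\E_\tau D\ge d_0-10\eta-2\PP_\tau(\mathcal B)$. So \eqref{eq:drop} gives $\PP_\tau(\mathcal B)\ge2\eta$.

Under $\PP_0$, Lemma~\ref{lem:geometry}(d) with $y=3\eta$ shows that $d\ge d_0-6\eta$ except with probability $2/R$. By \eqref{eq:faithful}, $D\ge d-4\eta$ except with probability $432/R$. Hence $\PP_0(\mathcal B)\le434/R$.

The likelihood ratio of a standard normal pair with correlation $\tau$ against an independent pair has second moment $(1-\tau^2)^{-1}$. By the Cauchy-Schwarz inequality,
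\[
4\eta^2\le\PP_\tau(\mathcal B)^2\le\PP_0(\mathcal B)\,(1-\tau^2)^{-\dim H}\le\frac{434}R\exp(2^{13}\tau^2h).
\]
By \eqref{eq:H}, $\eta^2\ge R^{-1/3}$ and $R^{1/6}\ge1/c_0\ge109$. Therefore $\exp(2^{13}\tau^2h)\ge R^{1/2}$, which gives $h\ge cL/\eta^2=cp_*$.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Put $k_*=\min\{n,\theta^{-2}\}$ in case (i) and $k_*=\min\{n,K^2/\epsilon\}$ in case (ii). In case (ii) we have $p_*\asymp\epsilon^{-2}L$ and $K^2/\epsilon\le\theta^{-2}$. So in both cases $p_*k_*\le L\theta^{-4}$, and we must show that $\E\cost(f)\ge cp_*k_*$. We may assume that $\E\cost(f)\le p_*k_*/4$.

\emph{Choice of parameters.}
Fix $M$ so that the term $C/M$ in Lemma~\ref{lem:light} is at most $1/24$. Then fix $\gamma\in(0,1/2]$ with $5\gamma C_M\le1/24$. Both are absolute constants, and $c_0$ is chosen small in terms of them. We need integers $J\ge2$ and $k\ge ck_*$ such that
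\begin{equation}\label{eq:params}
J^2\le k\le\gamma\nu,\qquad\epsilon k\le\gamma J^2,\qquad\theta k^{3/2}\le\gamma^2J^2 .
\end{equation}

In case (i), take $J=\lfloor\gamma^2\sqrt{k_*}\rfloor$ and $k=J^2$. By \eqref{eq:H}, $k_*\ge(2c_0)^{-2}$, so $J\ge2$ and $k\ge ck_*$. The conditions \eqref{eq:params} follow from $k\le\gamma^4n$, $\epsilon\le\gamma$ and $\theta J\le\gamma^2$.

In case (ii), let $K_0=2C_1$, with $C_1$ from Lemma~\ref{lem:spread}. Take
\[
J=\lfloor K/C_1\rfloor,\qquad k=\lfloor\gamma^2\min\{\nu,J^2/\epsilon\}\rfloor .
\]
We have $\nu\ge J^2L/3$, $L\ge6\log(1/c_0)$ and $\epsilon\le c_0$. Hence $k\ge J^2$ and $k\ge ck_*$. Moreover $\theta k^{3/2}\le\gamma^3J^3/K\le\gamma^2J^2$. The other conditions are immediate.

In both cases put $\ell=\lceil2\pi\sqrt k/\gamma\rceil$ and $s=2\pi/\ell$. Then $\gamma/2\le s\sqrt k\le\gamma$, and so $sJ\le1/2$. By Lemma~\ref{lem:light} and \eqref{eq:params}, every faithful map has $W_I\le1/24+5\gamma C_M\le1/12$. By Lemma~\ref{lem:heavy}, it has at least $cp_*$ outputs of locality greater than $k$. Its cost is therefore at least $cp_*k_*$. It remains to find a faithful map of cost at most $4\E\cost(f)$.

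\emph{Fixing the randomness.}
Draw $N'=\lfloor N/2\rfloor\ge N/3$ independent test pairs from the uniform mixture of the six laws, independently of $f$. Let $\cT$ consist of the images of all their points under $w$. In case (i), $f$ is accurate on every such set. In case (ii), any two points from different pairs have law $\sU$. By Lemma~\ref{lem:spread} and a union bound, all differences in $\cT$ are then $K$-spread with probability at least $1-\delta$.

Let $\beta(f)$ be the probability that one pair from the mixture violates the inequality in \eqref{eq:goal}. In both cases,
\[
2\delta\ge\E\bigl[1-(1-\beta(f))^{N'}\bigr]\ge\tfrac12\,\E\min\{1,N'\beta(f)\}.
\]
Since $8\delta\le1$, Markov's inequality gives $N'\beta(f)<8\delta$ with probability at least $1/2$. Also $\cost(f)\le4\E\cost(f)$ with probability at least $3/4$. Fix a realization $f$ with both properties. Under each of the six laws, it violates \eqref{eq:goal} with probability at most $144/R$. Delete its constant outputs. At most $\cost(f)\le L\theta^{-4}$ outputs remain.

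\emph{Truncation.}
Since $d\le\pi$, the bound for $\sU$ and Fubini's theorem give a point $t_0$ such that
\[
\PP_t\bigl(\|f(w(t))-f(w(t_0))\|_1>4\bigr)\le144/R .
\]
Let $F_i(x)$ be $f_i(x)-f_i(w(t_0))$ clipped to $[-4,4]$. This does not increase locality. Under each of the six laws both points are uniform, so $F$ and $f$ give the same $\ell_1$ distance except with probability $288/R$. This proves the first inequality in \eqref{eq:faithful}.

We always have $|D-d|\le8L\theta^{-4}$. Since $(\log R)/R$ is decreasing for $R\ge e$, and $R\ge\theta^{-6}$, it follows that
\[
\E|D-d|\le\theta+\epsilon\,\E d+\frac{C L}{\theta^4R}\le\theta+\epsilon\,\E d+C\theta^2\log(1/\theta)\le2\theta+\epsilon\,\E d .
\]
Thus $F$ is faithful.
\end{proof}

\section{Proofs of Theorems~\ref{thm:upper} and~\ref{thm:sd}}\label{app:upper}
We use two standard results. The first is the mean central limit theorem \citep{Gol}. If $Y=\sum_lX_l$ is a sum of independent centered variables with total variance $\sigma^2>0$, then the Wasserstein-$1$ distance between $Y$ and $\mathcal N(0,\sigma^2)$ is at most $\sigma^{-2}\sum_l\E|X_l|^3$. The second is Bernstein's inequality for subexponential variables \citep[Section 2.8]{Ver}. If $Y_1,\dots,Y_p$ are i.i.d.\ with $\|Y_1\|_{\psi_1}\le B$, then
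\begin{equation}\label{eq:bernstein}
\PP\Bigl(\Bigl|\frac1p\sum_i|Y_i|-\E|Y_1|\Bigr|>yB\Bigr)\le2e^{-cpy^2}\qquad(0<y\le1).
\end{equation}

\begin{lemma}\label{lem:linear}
Let $0<\epsilon\le1$ and $p\ge C\epsilon^{-2}L$, and let $A\in\R^{\lambda p\times n}$ be a signed $k$-sampling matrix. Let $\|z\|_\infty\le4\kappa n^{-1/2}$, and put $b=4r\kappa/\sqrt{\lambda k}$. With probability at least $1-\delta/(2N^2)$,
\[
\Bigl|\,\|\widetilde VAz\|_1-\|z\|_2\Bigr|\le Cb+\epsilon\|z\|_2,\qquad
\Bigl|\frac{\med(VAz)}{\|v\|_2}-\|z\|_2\Bigr|\le\epsilon b+\epsilon\|z\|_2 .
\]
\end{lemma}
\begin{proof}
We may assume that $\sigma=\|z\|_2>0$. The entries of $Y=VAz/\|v\|_2$ are i.i.d. Each is a sum of $\lambda k$ independent symmetric terms of total variance $\sigma^2$. These terms are bounded by $b$, because $\|v\|_\infty/\|v\|_2\le r\lambda^{-1/2}$.

The mean central limit theorem gives $\bigl|\E|Y_1|-\sqrt{2/\pi}\,\sigma\bigr|\le b$. Bernstein's inequality for bounded summands gives $\|Y_1\|_{\psi_1}\le C(\sigma+b)$. By \eqref{eq:bernstein}, the first assertion fails with probability at most $\delta/(4N^2)$.

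Next, $\E Y_1^4\le3\sigma^4+b^2\sigma^2$, so $\Var(Y_1^2)\le2\sigma^2(\sigma+b)^2$. Each group has at least $16\epsilon^{-2}$ indices. Its root mean square $S$ satisfies
\[
\E(S-\sigma)^2\le\sigma^{-2}\,\E(S^2-\sigma^2)^2\le\epsilon^2(\sigma+b)^2/8 .
\]
Thus $|S-\sigma|>\epsilon(\sigma+b)$ with probability at most $1/8$. By Hoeffding's inequality, this happens for at least half of the groups with probability at most $e^{-9G/32}\le e^{-2L}\le\delta/(4N^2)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sd}]
Let $x\in\kappa\cW$. We always have $\|Ax\|_\infty\le2\kappa\sqrt k$. Hoeffding's inequality, applied conditionally on the indices, also gives $\PP(|(Ax)_i|>1/2)\le2\exp(-1/(32\kappa^2))$. So the hypothesis on $\kappa$ ensures that $\|Ax\|_\infty\le1/2$ for all $x\in\cT$, with probability at least $1-\delta/2$. On this event \eqref{eq:sd} applies.

Both decoders are $\sqrt{\pi/2}$-Lipschitz functions of $V(q_x-q_y)/\|v\|_2$ in the $\ell_\infty$ norm. Replacing $q_x-q_y$ by $A(x-y)$ therefore changes each by at most $C_r\lambda^{-r+1/2}$. Now apply Lemma~\ref{lem:linear} to all differences and take a union bound.
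\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For (a), apply Lemma~\ref{lem:linear} with $\lambda=r=\kappa=1$, relative error $\epsilon+\theta/4$, $k=\lceil C\theta^{-2}\rceil$ and $p=\lceil Cp_*\rceil$. Since $\|z\|_2\le2$, the error of $\widetilde VA$ is at most $\theta+\epsilon\|z\|_2$.

For the other parts, consider one row $a$ of a Gaussian $k$-sampling matrix. Put $\widehat z=\sqrt{n/k}\,(z_{j_1},\dots,z_{j_k})$. Then
\begin{equation}\label{eq:hat}
\E\|\widehat z\|_2^2=\|z\|_2^2,\qquad\Var\|\widehat z\|_2^2\le\frac nk\|z\|_\infty^2\|z\|_2^2 .
\end{equation}
In particular, $e(z):=\bigl|\|\widehat z\|_2-\|z\|_2\bigr|$ has mean at most $\sqrt{n/k}\,\|z\|_\infty$.

For (b), let $x,y\in\cW$ be unit vectors at angle $d$. Let $\widehat d/\pi$ be the probability, given the indices, that $ax$ and $ay$ have different signs. If $\widehat x$ and $\widehat y$ are nonzero, then $\widehat d$ is the angle between them. Unit vectors at angle $d$ satisfy
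\[
(\|x+y\|_2,\|x-y\|_2)=2(\cos(d/2),\sin(d/2)).
\]
Apply this also to the normalizations of $\widehat x$ and $\widehat y$, which differ from these vectors by $e(x)$ and $e(y)$. We obtain
\[
|\widehat d-d|\le C\bigl(e(x)+e(y)+e(x+y)+e(x-y)\bigr).
\]
The same bound is trivial if $\widehat x$ or $\widehat y$ vanishes. Hence $|\E\widehat d-d|\le C/\sqrt k$. Take $k=\lceil C\theta^{-2}\rceil$ and $m=\lceil C\theta^{-2}L\rceil$. Hoeffding's inequality and a union bound complete the proof.

For (c), take $k=\lceil K^2/\epsilon\rceil$ and let $z$ be a $K$-spread unit vector. By \eqref{eq:sqrt} and \eqref{eq:hat},
\[
\sqrt{\pi/2}\;\E|az|=\E\|\widehat z\|_2\in[1-\epsilon/2,\,1].
\]
The variable $\|\widehat z\|_2^2$ has mean $1$ and is a sum of independent terms in $[0,1]$. So $\E e^{\pm az}=\E e^{\|\widehat z\|_2^2/2}\le e$, and $\|az\|_{\psi_1}\le C$. By \eqref{eq:bernstein} and a union bound, the matrix $p^{-1}\sqrt{\pi/2}\,A$ with $p=\lceil C\epsilon^{-2}L\rceil$ rows has the required accuracy.
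\end{proof}

\section{Proof of Proposition~\ref{prop:any}}\label{app:any}
\begin{proof}
We may assume that $T\le n/4$. Let $a=\lceil9\theta^2n\rceil\le n/4$ and $x=n^{-1/2}(1,\dots,1)$. Obtain $y_1,\dots,y_{N-1}$ from $x$ by changing the signs on independent uniform subsets of size $a$. These points lie in $\cW$, and $\|x-y_i\|_2\ge6\theta$.

Fix the random seed. Each subset avoids the entries read on input $x$ with probability at least
\[
(1-2T/n)^a\ge\beta:=e^{-4Ta/n}.
\]
In that case $y_i$ and $x$ have the same code. The decoder then fails, since it must return at most $\theta$ for $(x,x)$ and at least $2\theta$ for $(x,y_i)$. Therefore
\[
\delta\ge1-(1-\beta)^{N-1}\ge\tfrac12\min\{1,(N-1)\beta\},
\]
and so $\beta\le4\delta/N$. Since $N/\delta\ge16$, we get $4Ta/n\ge L/2$. The claim follows from $a\le1+9\theta^2n$.
\end{proof}

\end{document}
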